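# THE FENCHEL–MOREAU THEOREM FOR CLOSED CONVEX OPERATORS WITH VALUES IN BANACH LATTICES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask when a proper convex operator with closed level sets, defined on a Banach space, is the supremum of its affine minorants. The domain need not have interior points, and the minorants need not be continuous. If the range is a Banach lattice which is an ideal of $L_1(\mu)$, the representation always holds with $L_1(\mu)$-valued minorants. We then determine the order complete Banach lattices for which the minorants can always be taken with values in the lattice itself. Among Banach function spaces over $\sigma$-finite measures they are, up to lattice isomorphism, the $\ell_\infty$-sums of $L_1$-spaces. For $C(Q)$, $Q$ extremally disconnected, the answer is a selection property of the clopen algebra of $Q$.

## 1. Introduction.

The duality theory of convex functions rests on the Fenchel–Moreau theorem: a proper convex function with closed level sets is the supremum of its affine minorants. The theorem needs no interior point of the domain, so it applies to functions defined on the positive cone of $L_p$, on compact sets, or on the domains of unbounded operators.

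Convex analysis for operators with values in an order complete vector lattice was developed by Valadier **[18]**, Zowe **[20]**, Kutateladze (see **[9]**) and others. Its basic tool, the Hahn–Banach–Kantorovich theorem, works at algebraically interior points, and there is no separation theorem to use elsewhere. Papageorgiou **[16]** pointed out this obstacle and set out to build a duality theory parallel to the scalar one. He called an operator *closed* if its level sets are closed. The final theorem of **[16]** states that a closed convex operator is the supremum of its affine minorants if its domain has nonempty interior.

Later work obtains continuous minorants from additional hypotheses; see Koshi–Komuro **[8]**, Borwein–Penot–Théra **[2]** and, for partially defined sublinear operators, Noll **[15]**. Drapeau, Jamneshan and Kupper **[3]** characterize the suprema of random affine functionals by a stable lower semicontinuity. This is much stronger than closedness, and even the identity of $L_2$ fails it.

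Here we treat arbitrary closed proper convex operators on Banach spaces. As in **[16**, Theorem 6.1**]**, minorants are not required to be continuous. This is unavoidable: the operator $x\mapsto((nx_n),(-nx_n))$, from its natural domain in $\ell_1$ to $\ell_1\times\ell_1$, is closed and has no continuous affine minorant. Continuity is automatic, however, when the domain affinely spans the space and the minorants take values in a Banach lattice. There are three main results.

1. If the range is a Banach lattice and an ideal of $L_1(\mu)$, then every closed convex operator is the supremum of its $L_1(\mu)$-valued affine minorants (Theorem 4.1).
2. Let $X$ be any infinite dimensional Banach space and $0\le p\le\infty$. Then all closed convex operators from $X$ to $L_p(0,1)$ are suprema of $L_p$-valued affine mappings if and only if $p=1$ (Theorem 5.1).
3. For an order complete Banach lattice $Y$, the representation by $Y$-valued minorants holds on all Banach spaces if and only if $Y$ is injective in the isomorphic sense and a Boolean algebra associated with its norm has a selection property (Theorem 8.1).

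In particular the theorem is true for $\ell_\infty$ and for the order completion of $C[0,1]$, but false for $L_\infty(0,1)$.

The proofs study the gap in Jensen's inequality, which is a positive superlinear operator on an $\ell_1$-cone (§3). For background on Banach lattices we refer to **[1]** and **[14]**.

## 2. Preliminary material.

Throughout, $X$ is a real Banach space. Except in §5, $Y$ is a nonzero order complete Banach lattice. Convex operators $f\colon X\to Y\cup\{+\infty\}$ are assumed to have nonempty domain. The next two definitions involve only the order of $Y$.

DEFINITION 2.1. $f$ is *closed* if $\{x: f(x)\le y\}$ is closed for every $y\in Y$.

DEFINITION 2.2. Let $Y$ be an ideal of an order complete vector lattice $H$. Let $\mathcal A(f,H)$ be the set of affine mappings $h\colon X\to H$ with $h\le f$ on $\operatorname{dom}f$. We say that $f$ *is the supremum of* $\mathcal A(f,H)$ if this set is nonempty and

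(i) $f(x)=\sup_h h(x)$ in $H$ for $x\in\operatorname{dom}f$;

(ii) for $x\notin\operatorname{dom}f$, the values $h(x)$ have no upper bound in $Y$.

The biconjugate $f^{**}$ of **[16**, §5**]**, restricted to $X$, is the supremum of the continuous members of $\mathcal A(f,Y)$.

We often use that positive operators between Banach lattices are bounded. We also use the following remark: if $\|z_k\|\le4^{-k}$ in a Banach lattice, then
$$|z_k|\le2^{-k}d,\qquad\text{where } d=\sum_k2^k|z_k|.\tag{2.1}$$

LEMMA 2.1 (cf. **[16**, Lemma 6.1**]**). *A closed operator has a closed epigraph.*

*Proof.* Let $f(x_k)\le y_k$, $x_k\to x$ and $y_k\to y$. After passing to a subsequence, (2.1) gives $f(x_j)\le y+2^{-k}d$ for $j\ge k$. Hence $f(x)\le y+2^{-k}d$ for all $k$. □

DEFINITION 2.3. $Y$ is *injective* if it is the range of a positive projection in every Banach lattice containing it as a closed sublattice.

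We do not require the projection to be contractive. Order complete spaces $C(Q)$ and $\ell_\infty$-sums of AL-spaces are injective (Lotz **[12]**).

Let $\Omega=\{\varphi\in Y^*_+:\|\varphi\|\le1\}$. For $\varphi\in\Omega$ let $L_1(\varphi)$ be the AL-space obtained from the seminorm $\varphi(|y|)$. Then $Y$ is isometrically a sublattice of
$$Z=\Big(\bigoplus_{\varphi\in\Omega}L_1(\varphi)\Big)_{\ell_\infty}.$$
When $Y$ is injective, we fix a positive projection $P\colon Z\to Y$ and put $\lambda=\|P\|$. An increasing net in the positive unit ball of $Z$ has a supremum in that ball. Applying $P$, we see that in an injective $Y$
$$0\le y_\alpha\uparrow,\ \|y_\alpha\|\le1\quad\Longrightarrow\quad\sup y_\alpha\text{ exists and has norm at most }\lambda.\tag{2.2}$$

Let $Q$ be the Stone space of the algebra of band projections of $Y$. We identify a clopen set $U\subseteq Q$ with its indicator and with its band projection. The center of $Y$ is then identified with $C(Q)$. A *complete subalgebra* $\mathbb B$ is an algebra of clopen sets closed under arbitrary suprema. Its closed linear span $\Lambda(\mathbb B)\subseteq C(Q)$ is the space of continuous functions on the Stone space $Q_{\mathbb B}$, which is extremally disconnected.

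DEFINITION 2.4. A *disintegration* of $Y$ consists of a complete subalgebra $\mathbb B$ and a positive order continuous operator $\Psi\colon Y\to\Lambda(\mathbb B)$ such that $\Psi(by)=b\Psi y$ for $b\in\mathbb B$, and $\|\Psi|y|\|$ is a norm equivalent to $\|y\|$.

The model is $L_\infty(L_1)$, with $\Psi$ the inner integral.

DEFINITION 2.5. A complete Boolean algebra has the *selection property* if, for every $b\ne0$ and every sequence $(W_k)$ of partitions of $b$, there are $w_k\in W_k$ such that
$$\limsup w_k=\bigwedge_n\bigvee_{k\ge n}w_k\neq0.$$

The partitions may be infinite. This is a local relative of the selection principle $S_1(\mathcal D,\mathcal D)$ of **[17]**.

Atomic algebras have the selection property. So do algebras with a countable dense subset: list the nonzero members of that subset below $b$, each infinitely often, and let $w_k$ meet the $k$th one. An algebra with a strictly positive $\sigma$-additive probability has the property only if it is atomic, since an atomless part has partitions of mesh at most $2^{-k}$.

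## 3. The Jensen gap and affine minorants.

In this section $f$ is closed and convex, $C=\operatorname{dom}f$, and $Y$ is an ideal of an order complete Banach lattice $H$. Let $L$ be the Banach lattice of functions $a\colon C\to\mathbb R$ with
$$\|a\|=\sum_{x\in C}|a(x)|\,(1+\|x\|+\|f(x)\|)<\infty,$$
and let $L^0$ be the linear span of the point masses $\delta_x$. Define bounded operators $\rho\colon L\to\mathbb R\times X$ and $F\colon L\to Y$ by
$$\rho a=\Big(\sum a(x),\sum a(x)x\Big),\qquad Fa=\sum a(x)f(x).$$

On the cone $\hat C=\{(t,tx):t\ge0,\ x\in C\}$ the formula $\hat f(t,tx)=tf(x)$ defines a sublinear operator. Jensen's inequality for finite sums and Lemma 2.1 show that $\rho L_+=\hat C$ and $\hat f(\rho a)\le Fa$ for $a\in L_+$.

DEFINITION 3.1. The *Jensen gap* of $f$ is the mapping $g\colon L_+\to Y_+$ given by $g(a)=Fa-\hat f(\rho a)$.

It is superlinear and nonnegative, hence increasing.

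LEMMA 3.1. *$g$ is norm bounded on bounded sets, and $g(\delta_x+ta)\downarrow0$ as $t\downarrow0$ for all $x\in C$ and $a\in L_+$.*

*Proof.* If the first claim failed, there would be $a_k\ge0$ with $\|a_k\|\le4^{-k}$ and $\|g(a_k)\|\to\infty$. But (2.1) gives $g(a_k)\le g(d)$.

Let $v=\inf_{t>0}g(\delta_x+ta)$ and write $\rho(\delta_x+ta)=(s_t,s_tx_t)$. Then $s_t\to1$, $x_t\to x$ and $s_tf(x_t)\le f(x)+tFa-v$. Lemma 2.1 gives $f(x)\le f(x)-v$, so $v=0$. □

A *linear majorant* of $g$ is a linear $S\colon L^0\to H$ with $S\ge g$ on $L^0_+$.

LEMMA 3.2. *For every linear majorant $S$ of $g$ there is $h\in\mathcal A(f,H)$ such that $f(x)-h(x)\le S\delta_x$ for all $x\in C$.*

*Proof.* Put $R=F-S$, so that $R\le\hat f\circ\rho\le F$ on $L^0_+$. For $z\in\rho L^0$ let
$$q(z)=\inf\{Fa-Rb:\ a,b\in L^0_+,\ \rho(a-b)=z\}.$$
If $(a,b)$ and $(a_0,b_0)$ both represent $z$, then $R(b+a_0)\le F(a+b_0)$. So $Ra_0-Fb_0$ is a lower bound, and $q$ is a sublinear operator with values in $H$.

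By the Hahn–Banach–Kantorovich theorem there is a linear $T\le q$. Extend it linearly to $\mathbb R\times X$. Then $R\delta_x\le T(1,x)\le F\delta_x$, and we take $h=T(1,\cdot)$. □

LEMMA 3.3. *Suppose $\mathcal A(f,H)\ne\varnothing$. Then condition* (i) *of Definition 2.2 implies* (ii). *If $\operatorname{aff}C=X$, every member of $\mathcal A(f,H)$ is continuous.*

*Proof.* For an affine $h$ let $\hat h$ be the linear mapping with $\hat h(1,\cdot)=h$. If $h\in\mathcal A(f,H)$, then $F-\hat h\rho$ is positive on $L$, so $\hat h\rho$ is bounded. If $\operatorname{aff}C=X$, then $\rho$ is onto, and the open mapping theorem shows that $\hat h$ is bounded.

Assume (i), and let $x\in X$ and $y\in Y$ satisfy $h(x)\le y$ for all $h\in\mathcal A(f,H)$. We show that $f(x)\le y$.

Let $\ell$ be any linear functional on $\mathbb R\times X$ which is nonnegative on $\hat C$. Subtracting $n\ell(1,\cdot)u$, where $0<u\in Y$, from a minorant gives another minorant. Letting $n\to\infty$ we find that $\ell(1,x)\ge0$.

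It follows first that $(1,x)=\rho c$ for some $c\in L$. It follows next that $c$ is in the closure of $L_++\ker\rho$, because a separating functional would factor through $\rho$. Thus there are $z_k\in L$ with $\|z_k\|\le4^{-k}$ and $\rho(c+z_k)\in\hat C$. With $d$ as in (2.1),
$$(1,x)+2^{-k}\rho d=(t_k,t_kx_k),\qquad x_k\in C,\quad t_k\to1,\quad x_k\to x.$$
Every minorant satisfies $t_kh(x_k)\le y+2^{-k}Fd$. By (i) the same bound holds for $t_kf(x_k)$, and Lemma 2.1 gives $f(x)\le y$. □

## 4. Duality in lattices of integrable functions.

We need linear majorants of $g$ which are small at a given point mass.

LEMMA 4.1. *Let $H$ be an AL-space, with $\lambda=1$, or an injective lattice, with $\lambda$ as in §2. Let $g\colon L_+\to H_+$ be superlinear, $x\in C$ and $\varepsilon,t>0$. Suppose that*
$$\|g(\delta_x+a)\|\le\varepsilon\qquad(a\in L_+,\ \|a\|\le t).$$
*Then $g$ has a linear majorant $S$ with $\|S\delta_x\|\le2\lambda\varepsilon$.*

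*Proof.* Put $c(x)=\varepsilon$, and $c(z)=\varepsilon\|\delta_z\|/t$ for $z\ne x$. Write a nonzero $a\in L^0_+$ as $s\delta_x+a'$ with $a'(x)=0$, and let $r=s+\|a'\|/t$. Since $g(a)\le rg(\delta_x+a'/r)$, we have
$$\|g(a)\|\le\langle a,c\rangle:=\sum a(z)c(z).$$
From this inequality we construct a linear majorant with $\|S\delta_z\|\le2\lambda c(z)$ for all $z$.

Let $H$ be an AL-space and let $\Delta\subseteq C$ be finite. Let $\mathcal S$ be the set of linear majorants of $g$ on $\mathbb R^\Delta_+$. They are all positive. If $a$ has strictly positive coordinates, then $g$ has a supergradient $S$ at $a$ (Valadier **[18]**). By homogeneity, $S\in\mathcal S$ and $Sa=g(a)$.

The set of $r\in\mathbb R^\Delta$ that dominate $(\|S\delta_z\|)_{z\in\Delta}$ for some $S\in\mathcal S$ is nonempty, convex and upward closed. Suppose it does not contain $2c|_\Delta$. Separation gives a nonzero $a\in\mathbb R_+^\Delta$ with
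$$\|Sa\|=\sum a(z)\|S\delta_z\|\ge2\langle a,c\rangle\qquad(S\in\mathcal S).$$
But a supergradient at $a+\eta1_\Delta$ satisfies $\|Sa\|\le\langle a+\eta1_\Delta,c\rangle$. For small $\eta>0$ this is a contradiction.

So a majorant $S_\Delta$ with the required bounds exists for every $\Delta$. For each $z$, take the weak* limit in $H^{**}$ of $S_\Delta\delta_z$ along a fixed ultrafilter refining the order filter of the finite sets. Applying the band projection of $H^{**}$ onto $H$ gives $S$.

If $H$ is injective, apply this construction in each coordinate $L_1(\varphi)$ of $Z$ and compose with $P$. □

THEOREM 4.1. *Let the Banach lattice $Y$ be an ideal of $L_1(\mu)$, and let $f\colon X\to Y\cup\{+\infty\}$ be closed and convex. Then $f$ is the supremum of $\mathcal A(f,L_1(\mu))$. For every $x\in\operatorname{dom}f$ and $\varepsilon>0$, some $h$ in this set satisfies*
$$\int(f(x)-h(x))\,d\mu\le2\varepsilon.$$
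*If $\operatorname{aff}\operatorname{dom}f=X$, all these minorants are continuous.*

*Proof.* There is $t>0$ such that $\int g(\delta_x+a)\,d\mu\le\varepsilon$ whenever $a\ge0$ and $\|a\|\le t$. Otherwise (2.1) would give $d\in L_+$ with $\int g(\delta_x+2^{-k}d)\,d\mu>\varepsilon$ for all $k$. This contradicts Lemma 3.1 and monotone convergence, since infima in the ideal $Y$ are infima in $L_1(\mu)$.

Lemmas 4.1 and 3.2 now give $h$, and hence condition (i). Lemma 3.3 gives the rest. □

REMARK. A Banach function space over a $\sigma$-finite measure has a strictly positive integral functional **[19**, §112**]**. It is therefore an ideal of $L_1(\mu)$ for an equivalent measure $\mu$, and Theorem 4.1 applies to it.

## 5. The spaces $L_p$.

The next theorem shows that the enlargement of the range in Theorem 4.1 is needed. It also shows that the result does not extend to the spaces $L_p$ with $p<1$.

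THEOREM 5.1. *Let $X$ be infinite dimensional, $0\le p\le\infty$ and $Y=L_p(0,1)$. Every closed convex $f\colon X\to Y\cup\{+\infty\}$ is the supremum of $\mathcal A(f,Y)$ if and only if $p=1$. For $p<1$, even $\mathcal A(f,L_0)$ can be empty.*

*Proof.* The case $p=1$ is Theorem 4.1. For the other cases, take a basic sequence $(x_\gamma)$ in $X$, indexed by a countable set $\Gamma$, with $\sum\|x_\gamma\|<\infty$. The mapping $a\mapsto\sum a_\gamma x_\gamma$ is one-to-one on $\ell_\infty(\Gamma)$, and it carries bounded, coordinatewise closed sets to compact sets. So it suffices to give examples on subsets of $\ell_\infty(\Gamma)$ whose level sets are bounded and coordinatewise closed. We identify $Y$ with $Y\times Y$.

*Case $p=\infty$.* Let $\Gamma$ be the set of dyadic intervals. On $\ell_1(\Gamma)_+$ put
$$g(a)=1\wedge\sum_Ia_I|I|^{-1/2}1_I,\qquad f(a)=(\|a\|_1\cdot1,\,-g(a)).$$
Since $\||I|^{-1/2}1_I\|_1\to0$, bounded coordinatewise convergence in $\ell_1$ implies $L_1$-convergence of the values of $g$. So the level sets are as required.

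Let $y+S$ be an affine majorant of $g$. Then $S$ is positive, hence bounded. At $a=|I|^{1/2}\delta_I$ we get $y\ge1-\|S\||I|^{1/2}$ on $I$. Therefore $y\ge1$, while $g(0)=0$.

*Case $1<p<\infty$.* For $n\ge2$ let $m=\lfloor n^p\rfloor$ and $\Gamma_n=\{1,\dots,n\}^m$. Let $\Gamma$ be the disjoint union of the $\Gamma_n$. For $i\le m$ and $a\in\ell_1(\Gamma)_+$ put
$$A_{ni}=\{\gamma\in\Gamma_n:\gamma_i=1\},\qquad g_{ni}(a)=|A_{ni}|\min_{A_{ni}}a.$$
Fix $n$. Among any $n$ of these sets, each has a fraction $(1-1/n)^{n-1}\ge1/e$ of its points in none of the others. So the $n$ largest of the numbers $g_{ni}(a)$ have sum at most $e\|a|_{\Gamma_n}\|_1$, and each remaining one is at most $1/n$ times this bound. Hence $\|(g_{ni}(a))_i\|_p\le2e\|a|_{\Gamma_n}\|_1$.

Choose disjoint positive unit vectors $u_{ni}\in L_p$, put $g(a)=\sum g_{ni}(a)u_{ni}$, and define $f$ as before. Each $g_{ni}$ depends continuously on finitely many coordinates, so the level sets are as required.

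An affine minorant of $f$ gives, by homogeneity, a bounded linear $S\ge g$. Put $s_i(\gamma)=\int u_{ni}^{p-1}S\delta_\gamma$. Then $\sum_is_i(\gamma)^p\le\|S\|^p$. The mean of $s_i$ on $A_{ni}$ is at least $1$, so the mean of $s_i^p$ on $\Gamma_n$ is at least $1/n$. Thus $\lfloor n^p\rfloor/n\le\|S\|^p$ for all $n$, which is impossible.

*Case $0\le p<1$.* This example is suggested by pathological submeasures and the lattices built from them **[6]**, **[7]**. Fix $p<r<1$. Let $\Gamma$ be a disjoint union of sets $\Gamma_k$ of size $2n_k$, where $n_k^{1-1/r}\le8^{-k}$. For $a\in\ell_r(\Gamma)$ let $m_k(a)$ be the sum of the $n_k$ smallest coordinates of $a$ on $\Gamma_k$. Then $m_k$ is superlinear and $m_k(a)\le8^{-k}\|a\|_r$. Put
$$m(a)=\sum_k4^km_k(a)\in[-\infty,\infty).$$

Let $\theta_\gamma$ be independent copies of a positive $r$-stable variable $\theta$. On the cone $\{a\in\ell_r:m(a)>-\infty\}$ define
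$$f(a)=\Big(\sum|a_\gamma|\theta_\gamma,\ -m(a)\cdot1\Big).$$
The first component has the law of $\|a\|_r\theta$. So it belongs to $L_p$, and the level sets of $f$ are bounded in $\ell_r$. They are coordinatewise closed by Fatou's lemma, applied to both series.

An affine minorant with values in $L_0$ gives a linear $S\colon\ell_r\to L_0$ with $Sa\ge m(a)$ on the cone. In particular $S$ is positive, $0\le S\delta_\gamma\le4^k$ for $\gamma\in\Gamma_k$, and $S1_{\Gamma_k}\ge4^kn_k$. So some $\gamma_k\in\Gamma_k$ has $\int S\delta_{\gamma_k}\ge4^k/2$, and then $S\delta_{\gamma_k}\ge4^{k-1}$ on a set of measure at least $1/4$. For every $k$, the function $S(\sum_j2^{-j}\delta_{\gamma_j})$ is therefore at least $2^{k-2}$ on a set of measure at least $1/4$. This is impossible. □

## 6. Affine minorants and positive projections.

We turn to the general problem of $Y$-valued minorants. This section and the next supply the information about $Y$ that is needed to solve it. The first argument uses the first-difference coloring familiar from the partition calculus.

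PROPOSITION 6.1. *Suppose that every closed sublinear operator into $Y$, whose domain is the positive cone of a Banach lattice, has a $Y$-valued affine minorant. Then $Y$ is injective.*

*Proof.* Let $Y$ be a closed sublattice of a Banach lattice $G$. It suffices to find a positive $S\colon G\to Y$ with $Sy\ge y$ on $Y_+$. Indeed, the identity of $Y$ then has a linear extension dominated by $z\mapsto S(z^+)$, and this extension is a positive projection.

List the positive operators from $G$ to $Y$ as $(S_\xi)_{\xi<\kappa}$. Suppose that for each $\xi$ there is a unit vector $y_\xi\in Y_+$ with $S_\xi y_\xi\not\ge y_\xi$. Put $\Gamma=\{0,1\}^\kappa$ and $X=\ell_1(\Gamma;G)$. For distinct $\alpha,\beta\in\Gamma$ let $y_{\alpha\beta}=y_\xi$, where $\xi$ is the first coordinate at which they differ.

For $x\in X_+$ and finite $\Delta\subseteq\Gamma$, let $M_\Delta(x)$ be the compact set of symmetric nonnegative arrays $(m_{\alpha\beta})$, indexed by distinct $\alpha,\beta\in\Delta$, such that
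$$\sum_\beta m_{\alpha\beta}y_{\alpha\beta}\le x_\alpha\qquad(\alpha\in\Delta).$$
Define
$$g_\Delta(x)=\sup\Big\{\sum_{\alpha\ne\beta}m_{\alpha\beta}y_{\alpha\beta}:m\in M_\Delta(x)\Big\}\in Y_+.$$
This is superlinear in $x$. By compactness it is a norm limit of finite suprema, so it is also the supremum in $G$. Restricting arrays from $\Delta'\supseteq\Delta$ to $\Delta$, we obtain
$$0\le g_{\Delta'}(x)-g_\Delta(x)\le2\sum_{\alpha\notin\Delta}x_\alpha.$$
So $g_\Delta(x)$ converges in norm to a superlinear $g(x)$.

Let $x^j\to x$ in $X_+$, and fix $\Delta$ and $\varepsilon>0$. For large $j$, every array in $M_\Delta(x^j)$ is entrywise within $\varepsilon$ of one in $M_\Delta(x)$. Hence
$$g(x^j)\le g(x)+\varepsilon\sum_{\alpha\ne\beta\in\Delta}y_{\alpha\beta}+2\sum_{\alpha\notin\Delta}x^j_\alpha.$$
It follows that $\|(g(x^j)-g(x))^+\|\to0$, and so $-g$ is closed.

By hypothesis and homogeneity there is a linear $T\colon X\to Y$ with $T\ge g$ on $X_+$. Its restrictions $T_\alpha$ to the copies of $G$ are positive, and $(T_\alpha+T_\beta)y_{\alpha\beta}\ge2y_{\alpha\beta}$. Thus $T_\alpha=T_\beta=S_\xi$ is impossible if $\alpha$ and $\beta$ first differ at $\xi$.

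We can therefore choose $\alpha(\xi)$ by transfinite recursion so that no $\beta$ agreeing with $\alpha$ through coordinate $\xi$ has $T_\beta=S_\xi$. Then $T_\alpha$ is not in the list, a contradiction. □

## 7. Disintegration of the norm.

PROPOSITION 7.1. *An injective $Y$ has a disintegration.*

When the projections are contractive, this belongs to Haydon's representation theory **[5]** (see also **[10]**). Isomorphic results for finite dimensional and for order continuous lattices are due to Lindenstrauss–Tzafriri **[11]** and Mangheni **[13]**. We need the general case, so we give a full proof.

Assume throughout this section that $Y$ is injective. If $\mathbb A$ is a complete subalgebra, call a positive operator $\Theta\colon Y\to\Lambda(\mathbb A)$ *$c$-norming* if
$$\|U\Theta y\|\ge c\|Uy\|\qquad(U\in\mathbb A,\ y\in Y_+).$$
By positivity it suffices to check this when $y=Uy$.

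LEMMA 7.1. *A downward directed family of $c$-norming operators has a positive lower bound which is order continuous and $c\lambda^{-3}$-norming.*

*Proof.* Fix $y\ge0$. Call $u\in\Lambda(\mathbb A)_+$ *$c$-large* if $\|Uu\|\ge c\|Uy\|$ for all $U\in\mathbb A$. The infimum $u$ of a decreasing net of $c$-large functions $u_\alpha$ is $c/\lambda$-large. Indeed, if $t>\|Uu\|$, the sets $U_\alpha=U\cap\overline{\{u_\alpha<t\}}$ increase to $U$ in $\mathbb A$, and $\|U_\alpha y\|\le t/c$. Now use (2.2).

So the pointwise infimum $\Theta$ of the family is $c/\lambda$-norming. Its order continuous component is given by
$$\Theta_ny=\inf\{\sup_\alpha\Theta y_\alpha:0\le y_\alpha\uparrow y\}$$
(see **[1**, Chapter 1**]**). By (2.2) each of these suprema is $c/\lambda^2$-large. They are directed downward, because $y_\alpha\wedge y'_\beta\uparrow y$ for any two such nets. Hence $\Theta_ny$ is $c/\lambda^3$-large. □

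For a relation $T$ on $Q$, we write $T(U)$ for the image of $U$ and $T^k$ for the $k$-fold composition. Points are *independent* if no two of them are $T$-related.

LEMMA 7.2. *There are constants $c,N,M>0$, an order continuous $c$-norming operator $\Phi\colon Y\to C(Q)$, and a closed, symmetric, reflexive relation $T$ on $Q$ such that:*

(a) *for clopen $U$, the set $T(U)$ is clopen and $\Phi(Uy)$ vanishes outside it;*

(b) *each $T^2(q)$ contains at most $N$ independent points;*

(c) *for each $q$ there is $\theta\in Y^*_+$, $\|\theta\|\le M$, with $\Phi y(r)\le\theta(y)$ for all $r\in T^4(q)$ and $y\ge0$.*

*Proof. Step 1: two kernels.* Let $K$ be the Stone–Čech compactification of the discrete set $\Omega$, so that $C(K)=\ell_\infty(\Omega)$ acts on $Z$. Write $\langle\omega,y\rangle$ for the continuous extension of $\varphi\mapsto\varphi(y)$ to $K$.

For $a\in C(K)_+$ the operator $y\mapsto P(ay)$ lies between $0$ and $\|a\|I$. So it is multiplication by a function $\nu(a)\in C(Q)$. This defines Radon probabilities $\nu_q$ on $K$, weak* continuous in $q\in Q$. For positive $a_k$ and $y_k$,
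$$\Big\|\sum\nu(a_k)y_k\Big\|\le\lambda\max_\omega\sum a_k(\omega)\langle\omega,y_k\rangle.\tag{7.1}$$

We now argue as in Pietsch's domination theorem. For $\varphi\in\Omega$, the functions $\lambda\sum a_k\langle\cdot,y_k\rangle-\varphi(\sum\nu(a_k)y_k)$ form a convex cone in $C(K)$. By (7.1) it contains no everywhere negative function. So all its members have nonnegative integral with respect to some probability. Let $m_\varphi$ be $\lambda$ times this probability, and extend $\varphi\mapsto m_\varphi$ weak* continuously to $K$. Then $\|m_\omega\|=\lambda$ and
$$\langle\omega,\nu(a)y\rangle\le\int a(\tau)\langle\tau,y\rangle\,dm_\omega(\tau)\qquad(\omega\in K,\ a\ge0,\ y\ge0).\tag{7.2}$$

*Step 2: an incidence relation.* For clopen $U\subseteq Q$, let $n_U\in C(K)$ extend $\varphi\mapsto\|\varphi\circ U\|$. The set
$$D=\{(q,\omega):n_U(\omega)\ge1/(2\lambda)\text{ for every clopen }U\ni q\}$$
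is closed. Denote its sections by $D_q\subseteq K$ and $D^\omega\subseteq Q$. We claim that
$$\nu_q(D_q)\ge\tfrac12,\qquad\text{and}\qquad\nu_q\le2\lambda m_\omega\ \text{ for }(q,\omega)\in D.\tag{7.3}$$

Suppose the first claim fails. By regularity and compactness there are clopen sets $V\subseteq K$ and $U\ni q$ with $n_U<1/(2\lambda)$ on $V$ and $\nu(1_V)>1/2$ on $U$. For a positive unit vector $y\in UY$, (7.1) gives $1/2<\|\nu(1_V)y\|\le1/2$, a contradiction.

For the second claim, suppose that $a\ge0$ and $\nu(a)\ge t\ge0$ on a clopen $U\ni q$. Applying (7.2) to the positive unit ball of $UY$ gives $tn_U(\varphi)\le m_\varphi(a)$ on $\Omega$, and hence on $K$. So $t\le2\lambda m_\omega(a)$ for $\omega\in D_q$. This proves (7.3).

Given $y>0$ and $\omega\in K$, let $\mu_\omega$ be the Radon measure $u\mapsto\langle\omega,uy\rangle$ on $Q$. Then
$$\mu_\omega(D^\omega)\ge\|y\|/(2\lambda)\quad\text{for some }\omega.\tag{7.4}$$
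Otherwise regularity and compactness give a finite clopen partition $(V_k)$ of $K$ and clopen sets $U_k$ such that $D^\omega\subseteq U_k$ and $\langle\omega,U_ky\rangle<\|y\|/(2\lambda)$ for $\omega\in V_k$. By (7.3), $\sum\nu(1_{V_k})U_k\ge1/2$. This contradicts (7.1).

*Step 3: a relation on $Q$.* Put $\delta=1/(16\lambda^2)$ and
$$R=\{(q,r):\nu_q(D_r)\ge\delta\text{ and }\nu_r(D_q)\ge\delta\}.$$
This relation is symmetric and reflexive. It is closed because $\nu_q(D_r)$ is upper semicontinuous in $(q,r)$. If $\nu_q\le m$ and $r\in R(q)$, then (7.3) gives $\delta\nu_r\le2\lambda\int m_\omega\,dm(\omega)$. By induction,
$$\text{the }\nu_r,\ r\in R^k(q),\text{ are dominated by one measure of mass }(2\lambda^2/\delta)^k.\tag{7.5}$$

Define a positive contraction $\Phi_0\colon Y\to C(Q)$ by $\Phi_0y(q)=\int\langle\tau,y\rangle\,d\nu_q(\tau)$. Let $0<y=Wy$, where $W$ is clopen. We claim that some $q\in W$ satisfies
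$$\Phi_0(Uy)(q)\ge\delta^2\|y\|\quad\text{for every clopen }U\supseteq R(q).\tag{7.6}$$

Choose $\omega$ as in (7.4), and put $\mu=\mu_\omega$, $F=D^\omega\cap W$ and $m=2\lambda m_\omega$. Then $\mu(F)\ge\|y\|/(2\lambda)$. For $q\in F$ write $\nu_q=h_qm$ with $0\le h_q\le1$, and let $h'_q=h_q1_{D_q}$. We have $\int h'_q\,dm\ge1/2$, and hence $2\delta\le\int(h'_q)^2dm\le1$.

Suppose $q_1,\dots,q_n\in F$ satisfy $\int h'_{q_i}h'_{q_j}dm<\delta$ for $i\ne j$. The Cauchy–Schwarz inequality, applied to $\sum h'_{q_i}$, gives $n^2/4\le2\lambda^2(n+n^2\delta)$. So $n\le1/\delta$. Take a maximal such family. Every $r\in F$ has $\int h'_{q_i}h'_r\,dm\ge\delta$ for some $i$. Therefore $F$ is covered by the sets
$$F_i=\Big\{r\in F\cap R(q_i):\int h_{q_i}h_r\,dm\ge\delta\Big\}.$$

Approximate $h_{q_i}$ in $L_1(m)$ by functions $a_j\in C(K)_+$. Then $\nu_r(a_j)\to\int h_{q_i}h_r\,dm$ uniformly in $r\in F$. In particular $F_i$ is closed. Choose $i$ with $\mu(F_i)\ge\delta\mu(F)$. For clopen $U\supseteq R(q_i)$, apply (7.2) to $a_j$ and $Uy$, and pass to the limit. We get
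$$\delta\mu(F_i)\le\frac1{2\lambda}\Phi_0(Uy)(q_i),$$
which proves (7.6).

*Step 4: construction of $\Phi$ and $T$.* For a clopen relation $O\supseteq R$ put $\Phi_Oy(q)=\Phi_0(O(q)y)(q)$. The section $O(q)$ is locally constant in $q$, so $\Phi_Oy$ is continuous. These operators are directed downward, and they are $\delta^2$-norming by (7.6). Let $\Phi$ be the lower bound given by Lemma 7.1, and let $c=\delta^2\lambda^{-3}$. Note that $\Phi\le\Phi_0$.

Call clopen sets $U,V$ *unlinked* if they are disjoint and $U\Phi V=V\Phi U=0$. Let $T$ be the complement of the union of all rectangles $U\times V$ with unlinked sides. It is closed, symmetric and reflexive. If a clopen rectangle misses $R$, then its sides are unlinked, as we see by taking for $O$ its complement and the complement of its transpose. Thus $T\subseteq R$, and (c) follows from (7.5).

By compactness and additivity, $U$ and $V$ are unlinked exactly when $U\times V$ misses $T$. Since $\Phi$ is order continuous, the supremum of all the sets unlinked with $U$ is unlinked with $U$. This clopen set is the complement of the closed set $T(U)$, which proves (a).

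Finally let $r_1,\dots,r_n\in T^2(q)$ be independent, and choose pairwise unlinked clopen sets $U_i\ni r_i$. Let $y_i$ be in the positive unit ball of $U_iY$. Then $\Phi(\sum y_i)\le1$ on $\bigcup U_i$, so $\|\sum y_i\|\le1/c$. Hence $\sum n_{U_i}\le1/c$ on $\Omega$, and so on $K$. On the other hand $\int n_{U_i}d\nu_{r_i}\ge1/(4\lambda)$ by (7.3). Integrating against the measure in (7.5) gives $n\le4\lambda c^{-1}(2\lambda^2/\delta)^2$. This proves (b). □

Next we replace $T$ by an equivalence relation. The construction is analogous to that of cross sections in ergodic theory.

LEMMA 7.3. *There is a closed equivalence relation $E\subseteq T^3$ such that $E(U)$ is clopen for every clopen $U$, and each $T(q)$ meets at most $N$ classes.*

*Proof.* Call a clopen set $A$ *tight* if $T^2\cap(A\times A)\subseteq T$.

Every nonempty clopen $U$ contains a nonempty tight set. To see this, choose $q\in U$ and $r_1,\dots,r_n\in T^2(q)$ with $q,r_1,\dots,r_n$ independent and $n$ as large as possible. Take clopen neighborhoods $U_0\subseteq U$ of $q$ and $U_i$ of $r_i$, with no $T$-relations between different neighborhoods. Let $A=U_0\cap\bigcap_{i\ge1}T^2(U_i)$. If $q',q''\in A$ were related by $T^2$ but not by $T$, we could choose $r'_i\in U_i\cap T^2(q')$. Then $q',q'',r'_1,\dots,r'_n$ would contradict the maximality of $n$. So $A$ is tight.

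The supremum $A$ of a chain of tight sets $A_\xi$ is tight. Indeed, let $V\times W\subseteq A\times A$ be a clopen rectangle meeting $T^2$. For some $\xi$ the clopen set $V'=V\cap T^2(W)\cap A_\xi$ is nonempty. Then $W\cap T^2(V')$ meets some $A_\eta$. So $V\times W$ contains a $T^2$-related pair from one member of the chain, and hence meets $T$. Since $T$ is closed, $A$ is tight.

By Zorn's lemma each clopen $U$ has a maximal tight subset $A$. Then $U\subseteq T^2(A)$, since a tight subset of $U\setminus T^2(A)$ could be added to $A$.

Starting with $U_1=Q$, choose a maximal tight $A_i\subseteq U_i$ and put
$$B_i=U_i\cap T(A_i),\qquad U_{i+1}=U_i\setminus B_i.$$
Points from different $A_i$ are independent. If $q\in U_n$, then $T^2(q)$ meets each of $A_1,\dots,A_n$, so $n\le N$. Thus the $B_i$ form a finite partition of $Q$.

On $A_i$ the relation $T$ is an equivalence relation. Call its classes *cells*. For $q\in B_i$, the nonempty set $T(q)\cap A_i$ lies in one cell, which we assign to $q$. Let $E$ relate two points when they are assigned the same cell. Then $E$ is closed, $E\subseteq T^3$, and
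$$E(U)=\bigcup_iB_i\cap T\big(A_i\cap T(A_i\cap T(U\cap B_i))\big)$$
is clopen. If $T(q)$ meets $n$ classes, then $T^2(q)$ meets $n$ cells, so $n\le N$. □

*Proof of Proposition 7.1.* Let $\mathbb B$ consist of the $E$-saturated clopen sets. The saturation of a clopen set disjoint from a family in $\mathbb B$ is clopen and still disjoint from that family. So $\mathbb B$ is a complete subalgebra. It separates the classes, since these are closed. Hence the fibers of the natural map $\pi\colon Q\to Q_{\mathbb B}$ are the classes, and $\pi$ maps clopen sets to clopen sets.

Consider the pairs $(s,\theta)\in Q_{\mathbb B}\times M\Omega$, where $M\Omega$ has the weak* topology, such that
$$\Phi y(q)\le\theta(y)\qquad(q\in T(\pi^{-1}s),\ y\ge0).$$
By Lemma 7.2(c) every $s$ occurs in such a pair. The set of pairs is closed. Indeed, suppose $\theta(y)<t<\Phi y$ on a clopen set $U$ meeting $T(\pi^{-1}s)$. Then the condition fails for all $s'\in\pi(T(U))$ and all $\theta'$ with $\theta'(y)<t$.

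By Gleason's theorem **[4]**, a continuous surjection from a compact Hausdorff space onto an extremally disconnected one has a continuous section. We obtain a positive $\Theta\colon Y\to\Lambda(\mathbb B)$ with
$$\Phi y(q)\le\Theta y(r)\qquad((q,r)\in T,\ y\ge0).$$

For a finite partition $\mathcal P\subseteq\mathbb B$ of $Q$ put $\Theta_{\mathcal P}=\sum_{V\in\mathcal P}V\Theta V$. These operators decrease under refinement. We check that they are $c/N$-norming.

Let $0<y=Uy$ with $U\in\mathbb B$, and choose $q$ with $\Phi y(q)\ge c\|y\|$. The term $\Phi(Vy)(q)$ vanishes unless $T(q)$ meets $V\cap U$, and this happens for at most $N$ members of $\mathcal P$. So for some $V$ and some $r\in T(q)\cap V\cap U$,
$$\Theta_{\mathcal P}y(r)=\Theta(Vy)(r)\ge\Phi(Vy)(q)\ge c\|y\|/N.$$

Let $\Psi$ be the lower bound of the $\Theta_{\mathcal P}$ given by Lemma 7.1. It is order continuous, and $\|\Psi|y|\|$ is an equivalent norm. Comparison with the partition $\{b,1-b\}$ gives $b\Psi(1-b)=(1-b)\Psi b=0$. So $\Psi$ commutes with $\mathbb B$. □

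## 8. The lattices in which the Fenchel–Moreau theorem holds.

THEOREM 8.1. *For a nonzero order complete Banach lattice $Y$ the following are equivalent.*

(1) *Every closed convex operator $f$ from a Banach space into $Y\cup\{+\infty\}$ is the supremum of $\mathcal A(f,Y)$.*

(2) *$f=f^{**}$ for every such operator whose domain affinely spans the space.*

(3) *$Y$ is injective and has a disintegration $(\mathbb B,\Psi)$ in which $\mathbb B$ has the selection property.*

*When they hold, the algebra of every disintegration has the selection property.*

*Proof.* (1) → (2) follows from Lemma 3.3.

(3) → (1). Choose $c>0$ with $c\|y\|\le\|\Psi|y|\|$. Let $g$ be the Jensen gap of $f$. By Lemmas 3.1 and 4.1 it has a linear majorant $S_0$ with values in $Y$. Fix $x\in\operatorname{dom}f$, and let $v$ be the infimum of $S\delta_x$ over all such majorants $S$. By Lemmas 3.2 and 3.3 it suffices to show that $v=0$.

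Fix $\varepsilon>0$ and $0\ne b\in\mathbb B$. We claim that there are $0\ne b'\le b$ in $\mathbb B$ and $t>0$ with
$$b'\Psi g(\delta_x+a)\le\varepsilon\qquad(a\in L_+,\ \|a\|\le t).\tag{8.1}$$

Suppose not. For each $k$, consider the nonzero $w\in\mathbb B$ for which $\Psi g(\delta_x+a)\ge\varepsilon w$ for some $a\ge0$ with $\|a\|\le4^{-k}$. They are dense below $b$, so they contain a partition $W_k$ of $b$. Choose $w_k\in W_k$ with $w=\limsup w_k\ne0$, and corresponding vectors $a_k$. By (2.1) there is $d$ with $a_k\le2^{-n}d$ for $k\ge n$. Hence
$$\Psi g(\delta_x+2^{-n}d)\ge\varepsilon\bigvee_{k\ge n}w_k\ge\varepsilon w$$
for all $n$. This contradicts Lemma 3.1 and the order continuity of $\Psi$, and proves (8.1).

By (8.1) and Lemma 4.1, $b'g$ has a linear majorant $S'$ with $\|S'\delta_x\|\le2\lambda\varepsilon/c$. Then $b'S'+(1-b')S_0$ majorizes $g$. So $b'v\le S'\delta_x$, and
$$b'\Psi v\le2\lambda\|\Psi\|\varepsilon/c.$$
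Since $b$ and $\varepsilon$ were arbitrary, $\Psi v=0$, and therefore $v=0$.

(2) → (3). By Propositions 6.1 and 7.1, $Y$ is injective and has a disintegration. Let $(\mathbb B,\Psi)$ be any disintegration. Suppose that $(W_k)$ are partitions of some $b\ne0$ for which every selection has upper limit $0$. We construct an operator violating (2).

Passing to common refinements, we may assume that $W_{k+1}$ refines $W_k$. Put $N_0=0$, $N_k=4+\dots+4^k$ and $V_k=W_{N_k}$. Then
$$\limsup b_k=0\quad\text{whenever each }b_k\text{ is a union of at most }4^k\text{ members of }V_k.\tag{8.2}$$
Indeed, $b_k$ can be covered by choosing one member of each $W_j$ with $N_{k-1}<j\le N_k$.

Fix $u>0$ in $bY$, and let $\Gamma=\{(k,w):w\in V_k\}$. For $a\in\ell_1(\Gamma)_+$ put
$$g(a)=\sup_{\Delta\subseteq\Gamma\text{ finite}}\ u\wedge\sum_{(k,w)\in\Delta}2^ka(k,w)\,wu.$$
This mapping is concave, increasing and subadditive, and $g(0)=0$.

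We show that $g(td)\downarrow0$ as $t\downarrow0$, for every $d\ge0$. We may assume $\|d\|\le1$. Let $b_k$ be the union of those $w\in V_k$ with $d(k,w)>4^{-k}$. By (8.2), the projections $c_n=1-\bigvee_{k\ge n}b_k$ increase to the identity. Since the members of each $V_k$ are disjoint,
$$c_ng(td)\le t\Big(\sum_{k<n}2^k+\sum_{k\ge n}2^{-k}\Big)u.$$
So $c_n\inf_tg(td)=0$ for all $n$, as required.

Now let $a_j\to a$ and $g(a_j)\ge y$. Along a subsequence, (2.1) gives $y\le g(a)+g(2^{-j}d)$, so $y\le g(a)$. Thus $f=-g$ is closed and convex, and its domain $\ell_1(\Gamma)_+$ affinely spans $\ell_1(\Gamma)$.

Let $y+S$ be an affine majorant of $g$. Then $y\ge0$, and $S$ is positive and bounded. Put $z=(u-y)^+$. Evaluation at $2^{-k}\delta_{(k,w)}$ gives $wz\le2^{-k}S\delta_{(k,w)}$. Hence
$$w\Psi z\le2^{-k}\|\Psi\|\|S\|\qquad(w\in V_k).$$
As $z=bz$ and $V_k$ is a partition of $b$, the same bound holds for $\Psi z$. So $z=0$, that is, $y\ge u$. Therefore $f^{**}(0)\le-u$ while $f(0)=0$, contrary to (2). □

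COROLLARY. *The conditions of Theorem 8.1 hold*

(a) *for a Banach function space over a $\sigma$-finite measure if and only if it is lattice isomorphic to a finite or countable $\ell_\infty$-sum of $L_1$-spaces;*

(b) *for a Banach lattice with order continuous norm if and only if it is lattice isomorphic to an AL-space;*

(c) *for $C(Q)$, with $Q$ compact and extremally disconnected, if and only if the algebra of clopen subsets of $Q$ has the selection property.*

*Proof.* Condition (1) is invariant under lattice isomorphisms. An $\ell_\infty$-sum of AL-spaces is injective, and the coordinate integrals give a disintegration over an atomic algebra. This proves sufficiency in (a) and (b).

Conversely, assume (3). In case (a), $\mathbb B$ carries a strictly positive $\sigma$-additive probability. So it is atomic, with at most countably many atoms $b_n$. Each $b_nY$ is an AL-space under the norm $\|\Psi|y|\|$. The mapping $y\mapsto(b_ny)$ is an isomorphic lattice embedding into their $\ell_\infty$-sum, and it is onto by (2.2).

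In case (b), suppose $\mathbb B$ is infinite. Take disjoint nonzero $b_n\in\mathbb B$ and positive unit vectors $y_n\in b_nY$. The partial sums of $\sum y_n$ are norm bounded, hence order bounded by (2.2). This contradicts order continuity. So $\mathbb B$ is finite, and $Y$ is isomorphic to a finite sum of AL-spaces.

In case (c), $Y$ is injective and the identity is a disintegration over the whole clopen algebra. The last assertion of Theorem 8.1 completes the proof. □

REMARK. The order completion of $C[0,1]$ satisfies the conditions of Theorem 8.1, because its Boolean algebra has a countable dense subset. So does $\ell_\infty$, while $L_\infty(0,1)$ does not. All three are order complete AM-spaces with unit, and in all three every bounded linear operator into the space extends with preservation of norm. The validity of the Fenchel–Moreau theorem therefore does not follow from this extension property of the range.

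## References

1. C. D. Aliprantis and O. Burkinshaw, *Positive Operators*, Springer, 2006.
2. J. M. Borwein, J.-P. Penot and M. Théra, *Conjugate convex operators*, J. Math. Anal. Appl., **102** (1984), 399–414.
3. S. Drapeau, A. Jamneshan and M. Kupper, *A Fenchel–Moreau theorem for $\bar L^0$-valued functions*, arXiv:1708.03127.
4. A. M. Gleason, *Projective topological spaces*, Illinois J. Math., **2** (1958), 482–489.
5. R. Haydon, *Injective Banach lattices*, Math. Z., **156** (1977), 19–47.
6. W. Herer and J. P. R. Christensen, *On the existence of pathological submeasures and the construction of exotic topological groups*, Math. Ann., **213** (1975), 203–210.
7. N. J. Kalton, *Convexity conditions for non-locally convex lattices*, Glasgow Math. J., **25** (1984), 141–152.
8. S. Koshi and N. Komuro, *A generalization of the Fenchel–Moreau theorem*, Proc. Japan Acad. Ser. A, **59** (1983), 178–181.
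9. A. G. Kusraev and S. S. Kutateladze, *Subdifferentials: Theory and Applications*, Kluwer, 1995.
10. A. G. Kusraev and S. S. Kutateladze, *Geometric characterization of preduals of injective Banach lattices*, arXiv:1910.08299.
11. J. Lindenstrauss and L. Tzafriri, *On the isomorphic classification of injective Banach lattices*, Advances in Math. Suppl. Studies, **7B** (1981), 489–498.
12. H. P. Lotz, *Extensions and liftings of positive linear mappings on Banach lattices*, Trans. Amer. Math. Soc., **211** (1975), 85–100.
13. P. J. Mangheni, *The classification of injective Banach lattices*, Israel J. Math., **48** (1984), 341–347.
14. P. Meyer-Nieberg, *Banach Lattices*, Springer, 1991.
15. D. Noll, *Sandwich theorem and supportability for partially defined convex operators*, J. Math. Anal. Appl., **146** (1990), 53–71.
16. N. S. Papageorgiou, *Nonsmooth analysis on partially ordered vector spaces: Part 1 — Convex case*, Pacific J. Math., **107** (1983), 403–458.
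17. M. Scheepers, *Combinatorics of open covers (V): Pixley–Roy spaces of sets of reals, and $\omega$-covers*, Topology Appl., **102** (2000), 13–31.
18. M. Valadier, *Sous-différentiabilité de fonctions convexes à valeurs dans un espace vectoriel ordonné*, Math. Scand., **30** (1972), 65–74.
19. A. C. Zaanen, *Riesz Spaces II*, North-Holland, 1983.
20. J. Zowe, *Sandwich theorems for convex operators with values in an ordered vector space*, J. Math. Anal. Appl., **66** (1978), 282–296.
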